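# Faithful Reductions Revisited: Subquadratic Ising Models for 3SAT, Cubic Forms and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that third-order logical constraints do not require quadratically many auxiliary spins. Every 3CNF formula on $p$ variables, with any number of clauses, has a faithful two-body Ising representation with $O(p^{1.793})$ auxiliary spins. The previous bound has order $p^2$, which is optimal for gadgets whose spins stand for products of variables. The saving comes from an algebraic theorem: every quadratic map $\mathbb F_2^p\to\mathbb F_2^p$ can be evaluated with $O(p^{\log_4 12})$ multiplications, although almost all such maps need $\Omega(p^2)$ when only affine forms of the inputs are multiplied. The reduction extends to every odd clause width, and to weighted formulas up to relative error $\varepsilon$. The same algebraic theorem gives a subquadratic $T$-count for all CNOT+$T$ quantum circuits. We also prove that some 3CNF formulas need $\Omega(p^{3/2}/\sqrt{\log p})$ spins, even with arbitrary real couplings. The exact exponent remains open.

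## 1 Introduction

We give a faithful reduction from 3SAT to the Ising ground-state-energy problem that uses subquadratically many spins. Let $\phi$ be a Boolean formula in covariates $A\in\{-1,1\}^p$. The task is to find a Hamiltonian $H$, with only unary and pairwise terms, such that

$$\min_{A_{\rm aux}\in\{-1,1\}^N}H(A,A_{\rm aux})=1-\phi(A)\qquad\text{for every }A,$$

and to make $N$ as small as possible.

Reductions of this kind drive the universality of spin models [2]. Lee et al. [1] use them to represent conditional means $\mathbb E[B|A]$ on pairwise graphs, and they propose the search for a more efficient faithful reduction as a way to save auxiliary spins. Existing reductions follow two lines:

1. **Spins for Clauses.** The vertex-cover reduction in [1] spends three spins on each clause, and direct gadgets spend one [3]. A 3CNF formula can have $\Theta(p^3)$ clauses, none of them redundant.
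2. **Spins for Products.** Rosenberg's gadget [4] lets a spin stand for a product of two variables, so that many clauses share it. Babbush, O'Gorman and Aspuru-Guzik [5] show that $\lfloor (p-1)^2/4\rfloor$ such spins suffice for all cubic terms, and that this number is optimal for the method. For degree $k$, the pairwise covers of Anthony et al. [6] use $O(p^{\lceil k/2\rceil})$ spins.

A Hamiltonian on $N$ spins has about $N^2/2$ couplings, so counting suggests a cost near $p^{k/2}$. Product gadgets attain this for even $k$. For odd $k$ they lose a factor $\sqrt p$, because a monomial cannot be cut into two equal halves. This leads to two questions.

**Question 1.** Is the quadratic cost of third-order terms inherent, or is there a useful way to cut a cubic form in half?

**Question 2.** Does every 3CNF formula have a faithful Ising representation with $p^{2-\Omega(1)}$ spins?

**Contributions.** Put $\gamma=\log_4 3=0.7924\ldots$

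- **Cutting Cubic Forms in Half.** For Question 1, we show that every cubic polynomial and every quadratic map over $\mathbb F_2$ needs only $O(p^{1+\gamma})$ multiplications (Theorem 2.1 and Corollary 2.1.1).
- **A Subquadratic Faithful Reduction.** The answer to Question 2 is yes: $O(p^{1+\gamma}\log^2p)$ spins suffice. The exponent improves by the same amount for every odd width (Theorem 3.1).
- **Weighted Formulas.** At the same exponent, the ground-state energy can track the total weight of the violated clauses within a factor $1+\varepsilon$ on all inputs (Theorem 3.2).
- **An Unconditional Lower Bound.** Width $k$ can require $\Omega(p^{k/2}/\sqrt{\log p})$ spins, whatever the precision of the couplings (Theorem 3.3).

**Organization.** Section 2 develops the algebraic construction, and Section 3 applies it to Ising models. Sections A and B contain the discussion, related work and limitations. Sections C and D contain the full proofs.

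**Notations.** We write $[n]=\{1,\dots,n\}$ and identify a spin $A_i$ with the bit $x_i=(A_i+1)/2$. For variables $u=(u_1,\dots,u_d)$ and an exponent vector $a$, we write $u^a=\prod_i u_i^{a_i}$. Throughout, $p\ge2$. Implied constants depend only on the fixed degree or clause width.

## 2 Construction of Subquadratic Circuits

Section 2.1 explains why parities are cheap in an Ising model. Section 2.2 uses them to save multiplications.

### 2.1 Preliminaries

**Definition 2.1 (Two-Body Hamiltonian).** A *two-body Hamiltonian with $N$ auxiliary spins* is a real polynomial $H(x,z)$ of degree at most two in $x\in\{0,1\}^p$ and $z\in\{0,1\}^N$. Its *ground-state energy* at $x$ is $g_H(x)=\min_zH(x,z)$.

Passing between bits and spins preserves degree, so these are the Ising Hamiltonians of [1].

**Definition 2.2 (XOR–AND Circuit).** A *circuit with $M$ gates* is a sequence $g_1,\dots,g_M$. Each gate is the product of two affine forms over $\mathbb F_2$ in the inputs and the earlier gates. Each output is an affine form in the inputs and the gates. The circuit is *single-layer* if no gate reads another gate.

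Only multiplications are counted. Up to a logarithm, this is also what an Ising model pays for.

**Lemma 2.1 (From Gates to Spins).** Let $f:\{0,1\}^n\to\{0,1\}$ have a circuit with $M\ge1$ gates. There is a two-body Hamiltonian $P\ge0$ with $O(M\log(n+M))$ auxiliary spins such that, for each $x$, exactly one $z$ satisfies $P(x,z)=0$. A designated bit $o$ of this $z$ equals $f(x)$. The coefficients of $P$ are integers of size $(n+M)^{O(1)}$.

*Proof.* See Section C.1. □

### 2.2 Bilinear Maps via Squaring

**Theorem 2.1 (Subquadratic Bilinear Maps).** Let $n\ge p$. Every bilinear map $\mathbb F_2^p\times\mathbb F_2^n\to\mathbb F_2^n$ has a circuit with at most $12\,n\,p^{\gamma}$ gates. The circuit can be constructed in polynomial time from the coefficients of the map.

The direct method uses $np$ gates, one for each product $x_iy_j$. The smallest case shows how to avoid storing all these products.

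**Example 1.** Store the three bits

$$q_0=x_0y_0,\qquad q_1=x_0y_1+x_1y_0,\qquad q_2=x_1y_1 .$$

Since $x_i^2=x_i$ and $2=0$ in $\mathbb F_2$, a second multiplication by $x$ recovers all four products:

$$x_0y_0=x_0q_0,\quad x_0y_1=x_0q_1+x_1q_0,\quad x_1y_0=x_0q_2+x_1q_1,\quad x_1y_1=x_1q_2 .$$

In characteristic two, this saving of three against four survives taking tensor powers.

*Proof Sketch of Theorem 2.1.* View the map as a trilinear form in $(x,y,z)$.

**Step 1.** Encode $x$ as a multilinear polynomial $X(u,v)$. Encode blocks of $y$ and $z$ as multilinear polynomials $Y(u)$ and $Z(v)$.

**Step 2.** Use the identity

$$(XY)\cdot(XZ)=X(u^2,v^2)\,Y(u)\,Z(v).$$

Every triple product occupies its own monomial on the right. On the left, many monomials collide inside each factor, so both factors have few coefficients.

**Step 3.** Compute one factor by Karatsuba's method, and run the same method in transposed form for the other. The details are in Section C.2. □

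**Corollary 2.1.1 (Polynomials over $\mathbb F_2$).** Fix $s\ge1$.

1. Any $p$ polynomials of degree at most $2s$ in $p$ variables have a common circuit with $O(p^{s+\gamma})$ gates.
2. Any polynomial of degree at most $2s+1$ in $p$ variables has a circuit with $O(p^{s+\gamma})$ gates.
3. Almost every quadratic map $\mathbb F_2^p\to\mathbb F_2^p$ needs $(1/6-o(1))p^2$ gates in a single-layer circuit.

Thus almost every quadratic map is polynomially cheaper to compute if intermediate results may have degree above two. The theorem also applies to quantum circuits, where $T$ gates are the expensive resource.

**Corollary 2.1.2 (Subquadratic $T$-Count).** Every circuit of CNOT and $T$ gates on $p$ qubits can be implemented exactly with Clifford gates, clean ancillas and $O(p^{1+\gamma})$ $T$ gates.

*Proof.* See Sections C.3 and C.4. □

## 3 Subquadratic Ising Representations

Section 3.1 fixes the terminology for formulas. Section 3.2 gives the faithful reduction, Section 3.3 treats weights, and Section 3.4 gives the lower bound.

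### 3.1 Related Computational Problems

**Definition 3.1 ($k$CNF Formula).** Let $\mathcal L$ be the set of $2p$ literals. A *clause* is a nonempty set of at most $k$ literals. A *$k$CNF formula* $\phi$ is given by a set $E$ of clauses. Let $S(x)$ be the set of literals that are false under $x$. A clause $e$ is *violated* if $e\subseteq S(x)$, and $\phi(x)=1$ exactly when no clause of $E$ is violated.

**Definition 3.2 (Faithful Representation).** A two-body Hamiltonian $H\ge0$ *faithfully represents* $\phi$ if $(x,z)\mapsto x$ is a bijection from the zeros of $H$ onto the satisfying assignments of $\phi$.

### 3.2 Faithful Reduction with Subquadratically Many Spins

**Theorem 3.1 (Subquadratic Faithful Reduction).** Fix an odd $k\ge3$. Every $k$CNF formula $\phi$ on $p$ variables has a faithful representation $H$ with

$$N=O\big(p^{(k-1)/2+\gamma}\log^2p\big)$$

auxiliary spins. For $k=3$, this is $O(p^{1.793})$. Moreover, $g_H(x)=1-\phi(x)$ with a unique minimizer for every $x$, and the coefficients of $H$ are integers of size $p^{O(1)}$. A randomized polynomial-time algorithm finds such an $H$ with probability at least $1-1/p$.

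Randomness is used only to find $H$. One fixed Hamiltonian is correct on all $2^p$ inputs.

*Proof Sketch.* Theorem 2.1 computes parities, whereas we must detect whether any clause is violated.

**Step 1.** Give each literal $O(\log p)$ random parity checks on the violated clauses that contain it.

**Step 2.** If the violated clauses involve $u$ literals, they face $\Theta(u\log p)$ independent checks. They are also determined by those $u$ literals. A union bound therefore covers every input.

**Step 3.** Evaluate all checks by Corollary 2.1.1 and convert gates to spins by Lemma 2.1. The details are in Section D.1. □

**Corollary 3.1.1 (Binary Regression with Third-Order Rules).** Suppose $\mathbb E[B|A]=\sum_{j=1}^R\theta_j\phi_j(x)$ with $\theta_j\in\mathbb R$. Let each $\phi_j:\{0,1\}^p\to\{0,1\}$ be a 3CNF formula, the negation of one, or a cubic polynomial over $\mathbb F_2$. Then $\mathbb E[B|A]=g_H(x)$ for a two-body Hamiltonian with $O(R\,p^{1+\gamma}\log^2p)$ auxiliary spins.

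*Proof.* See Section D.2. □

### 3.3 Weighted Formulas

The next result preserves the degree to which a formula is violated.

**Theorem 3.2 (Relative-Error Representation).** Fix an odd $k\ge3$ and let $0<\varepsilon<1$. Give each clause an integer weight $0\le w_e<2^L$, and put

$$c(x)=\sum_{e\subseteq S(x)}w_e .$$

There is a two-body Hamiltonian $H$ with $L\,p^{(k-1)/2+\gamma}\,(\varepsilon^{-1}\log(2p))^{O(1)}$ auxiliary spins such that

$$c(x)\le g_H(x)\le(1+\varepsilon)\,c(x)\qquad\text{for all }x.$$

In regression terms, suppose $\mathbb P(B=1|A)$ is a sum of nonnegative $L$-bit effects, each triggered by a pattern of three covariates. After rescaling, Theorem 3.2 represents this probability with small relative error, including on inputs where it is tiny or zero.

*Proof Sketch.* The auxiliary spins hold a certificate that bounds $c(x)$ from above.

**Step 1.** Sample the clauses at rates $1,\frac12,\frac14,\dots$

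**Step 2.** Split the violated clauses into layers by density. At a suitable rate, the sample of each layer is short enough to list.

**Step 3.** Verify the lists by fingerprints, evaluated with Corollary 2.1.1, and charge the resulting estimate as energy. The details are in Section D.3. □

### 3.4 Lower Bound

**Theorem 3.3 (Lower Bound for Real Couplings).** Fix $k\ge3$. For all large $p$, there is a $k$CNF formula $\phi$ on $p$ variables with the following property. Every two-body Hamiltonian satisfying

$$g_H(x)\le0\iff\phi(x)=1$$

has $\Omega(p^{k/2}/\sqrt{\log p})$ auxiliary spins.

*Proof.* See Section D.4. □

The bound applies to every representation of the kinds in Theorems 3.1 and 3.2.

# Appendix

## A Discussion and Conclusion

The quadratic cost of reducing 3SAT to an Ising model is a feature of product gadgets. Spins that store products of parities avoid it, because products that collide can be separated by a second multiplication (Theorem 2.1). Local parity checks carry this saving over to satisfiability (Theorem 3.1) and to weighted violations (Theorem 3.2). With Theorem 3.3, the worst-case exponent for 3CNF formulas lies between $3/2$ and $\log_412<1.793$.

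## B Related Work

**Quadratization.** The closest results are the upper bounds in [5, 6], which are the best previous worst-case bounds in terms of $p$ that we know. Anthony et al. [6] also prove an $\Omega(p^{k/2})$ lower bound for real polynomials of degree $k$. That bound is a dimension argument and does not cover the finite family of $k$CNF formulas. Dell and van Melkebeek [7] rule out polynomial-time compression of $k$SAT to $p^{k-\Omega(1)}$ bits unless the polynomial hierarchy collapses. Theorem 3.3 needs no such assumption, but concerns only reductions that preserve assignments. Its proof adapts the moment argument of Chow [18]; compare also [19].

**Multiplicative Complexity.** Splitting monomials into halves is the standard way to save AND gates [8]. Mirwald and Schnorr [9] determine the multiplicative complexity of one or two quadratic Boolean forms. When quadratic forms are computed as formal polynomials, Strassen's homogenization [10] shows that a single layer is optimal. Corollary 2.1.1 shows that this fails by a polynomial factor for functions on $\mathbb F_2^p$. The ingredients of Theorem 2.1 are classical: the Frobenius identity, Kronecker substitution, Karatsuba multiplication [11] and transposition. The gap between the $3^d$ sums $a+b$ and the $4^d$ sums $2a+b$, for $a,b\in\{0,1\}^d$, is familiar from sums of dilates [12]. We have not seen them combined to evaluate an arbitrary tensor.

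**Quantum Circuits.** The general bound in [13, 14] for CNOT+$T$ circuits is $O(p^2)$ $T$ gates. The separation of the cubic part in Section C.4 is due to Campbell and Howard [14]. Our implementation of that part uses Hadamard gates and ancillas.

**Sketching and Sampling.** Replacing a disjunction by random parities goes back to Razborov [15]. Keeping a short linear sketch at each vertex is the method of [16], and sampling dense regions at lower rates is the method of [17].

### B.1 Limitation

We do not determine the optimal exponent. We also do not obtain a subquadratic *exact* quadratization of an arbitrary real cubic: Theorem 3.2 has relative error and needs nonnegative weights. The algorithm in Theorem 3.1 is randomized, and we know no efficient way to certify its output. The saving is asymptotic and concerns spins, not edges.

A better choice of monomials in Theorem 2.1 cannot close the gap. Let $\mathcal A,\mathcal B,\mathcal C$ be finite nonempty exponent sets for which all sums $2a+b+c$ are distinct. We use the following form of Plünnecke's inequality [20]: for finite nonempty sets $X,Y_1,Y_2$ in an abelian group, some nonempty $X'\subseteq X$ satisfies

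$$|X'+Y_1+Y_2|\le\frac{|X+Y_1|\,|X+Y_2|}{|X|^2}\,|X'|.$$

Apply it to $(\mathcal A,\mathcal B,\mathcal C)$ to obtain $\mathcal A'\subseteq\mathcal A$. Applying it to $(\mathcal B+\mathcal C,\mathcal A',\mathcal A')$ and using distinctness gives $|\mathcal A'+\mathcal B+\mathcal C|\ge|\mathcal A'|^{1/2}|\mathcal B||\mathcal C|$. Together these yield

$$|\mathcal A+\mathcal B|\,|\mathcal A+\mathcal C|\ge|\mathcal A|^{3/2}|\mathcal B||\mathcal C|.$$

For three sets of size $p$, one of the two factors therefore has at least $p^{7/4}$ coefficients.

## C Proofs in Section 2

### C.1 Proof of Lemma 2.1

*Proof.* Introduce one auxiliary bit for each gate, and let $K=\lceil\log_2(n+M+2)\rceil$. The circuit contains $2M+1$ affine forms: two for each gate and one for the output.

For each form, let $\Sigma$ be the sum of its terms over the integers, so that $0\le\Sigma<2^K$. Introduce bits $b_0,\dots,b_{K-1}$ and the penalty

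$$\Big(\Sigma-\sum_{j<K}2^jb_j\Big)^2 .$$

It vanishes exactly when these bits are the binary digits of $\Sigma$. In that case $b_0$ is the value of the form.

For a gate $g$ whose two forms have lowest bits $b$ and $b'$, add Rosenberg's penalty [4]

$$bb'-2g(b+b')+3g .$$

It is zero if $g=bb'$ and at least one otherwise.

Let $P$ be the sum of all penalties, and let $o$ be the lowest bit of the output form. By induction along the gates, the equation $P(x,z)=0$ has exactly one solution $z$, and it has $o=f(x)$. There are $M+(2M+1)K$ auxiliary bits, and all coefficients are integers of size $O(M4^K)$. □

### C.2 Proof of Theorem 2.1

*Proof.* All arithmetic is over $\mathbb F_2$. Let $d=\lceil\log_4p\rceil$ and $t=\lceil n/2^d\rceil$. Below, $a,a',b,c$ range over $\{0,1\}^d$, and $i,j$ range over $[t]$. After padding with zeros, write the map as

$$w_{j,c}=\sum_{a,a',i,b}T^{j,c}_{a,a',i,b}\;x_{a,a'}\,y_{i,b}.$$

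**Step 1: Separating the Products.** In formal variables $u=(u_1,\dots,u_d)$ and $v=(v_1,\dots,v_d)$, put

$$X=\sum_{a,a'}x_{a,a'}u^av^{a'},\qquad Y_i=\sum_by_{i,b}u^b .$$

Cross terms vanish in $X^2$, and $x_{a,a'}^2=x_{a,a'}$. Hence

$$(XY_i)(Xv^c)=\sum_{a,a',b}x_{a,a'}\,y_{i,b}\;u^{2a+b}v^{2a'+c}.$$

The map $(a,b,a',c)\mapsto(2a+b,\,2a'+c)$ is a bijection onto $\{0,1,2,3\}^{2d}$. So there is a unique linear functional $\lambda_{ij}$, on polynomials of degree at most three in each variable, with

$$\lambda_{ij}\big(u^{2a+b}v^{2a'+c}\big)=T^{j,c}_{a,a',i,b}.$$

It follows that

$$w_{j,c}=\sum_i\lambda_{ij}\big((XY_i)(Xv^c)\big).\tag{C.1}$$

**Step 2: Expanding the Two Factors.** In one variable $\xi$, Karatsuba's identity reads

$$(F_0+F_1\xi)(G_0+G_1\xi)=F_0G_0\,(1+\xi)+(F_0+F_1)(G_0+G_1)\,\xi+F_1G_1\,(\xi+\xi^2).$$

Its $d$-th tensor power gives, for $\tau\in[3]^d$, linear forms $\kappa_\tau$ and fixed polynomials $\omega_\tau$ of degree at most two in each variable, such that

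$$FG=\sum_{\tau}\kappa_\tau(F)\,\kappa_\tau(G)\,\omega_\tau$$

for all multilinear $F,G$ in $d$ variables. Indeed, both sides are bilinear, and for monomials $F,G$ the identity factors over the variables.

Write $X=\sum_{a'}X^{[a']}(u)\,v^{a'}=\sum_au^aX_{[a]}(v)$. With $\tau,\sigma$ ranging over $[3]^d$, we get

$$XY_i=\sum_{a',\tau}\kappa_\tau(X^{[a']})\,\kappa_\tau(Y_i)\;\omega_\tau(u)\,v^{a'},\qquad
Xv^c=\sum_{a,\sigma}\kappa_\sigma(X_{[a]})\,\kappa_\sigma(v^c)\;u^a\,\omega_\sigma(v).\tag{C.2}$$

**Step 3: The Circuit.** The first layer consists of the $t\,6^d$ gates

$$g_{i,a',\tau}=\kappa_\tau(X^{[a']})\cdot\kappa_\tau(Y_i).$$

The second layer consists of the $t\,6^d$ gates

$$h_{j,a,\sigma}=\kappa_\sigma(X_{[a]})\cdot\sum_{i,a',\tau}\lambda_{ij}\big(u^a\omega_\tau(u)\,v^{a'}\omega_\sigma(v)\big)\,g_{i,a',\tau}.$$

The arguments of $\lambda_{ij}$ here are fixed polynomials of degree at most three in each variable. Their values are therefore constants, and each $h_{j,a,\sigma}$ is a legal gate. Substituting (C.2) into (C.1) gives

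$$w_{j,c}=\sum_{a,\sigma}\kappa_\sigma(v^c)\,h_{j,a,\sigma}.$$

The coefficients $\kappa_\sigma(v^c)$ are constants, so the outputs need no further gates.

Finally, $2^d\le p\le n$ gives $t\le2n/2^d$, and $3^d\le3p^\gamma$. The number of gates is $2t\,6^d\le4n\,3^d\le12\,np^\gamma$. The formulas above specify every coefficient in polynomial time. □

### C.3 Proof of Corollary 2.1.1

*Proof.* **Part 1.** Compute the vector $y=(y_I)$ of all monomials $y_I=\prod_{i\in I}x_i$ with $|I|\le s$. This takes $O(p^s)$ gates. Every nonconstant multilinear monomial of degree at most $2s$ has the form $x_i\,y_I\,y_{I'}$ with $|I|\le s$ and $|I'|\le s-1$. Thus the $j$-th polynomial can be written as

$$f_j(x)=f_j(0)+\sum_{|I'|\le s-1}y_{I'}\,w_{j,I'}(x,y),$$

where each $w_{j,I'}$ is bilinear. There are $O(p^s)$ such forms. Theorem 2.1, with $n=O(p^s)$, computes all of them with $O(p^{s+\gamma})$ gates. The multiplications by $y_{I'}$ take another $O(p^s)$ gates.

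**Part 2.** Write the polynomial as a constant plus $\sum_jx_jf_j$ with $\deg f_j\le2s$, and apply Part 1.

**Part 3.** Single-layer circuits with $p$ inputs, $p$ outputs and at most $M$ gates compute at most $2^{2(p+1)M+p(p+M+1)}$ maps. There are at least $2^{p\binom p2}$ quadratic maps. For any fixed $\delta>0$, the ratio tends to zero when $M\le(1/6-\delta)p^2$. □

### C.4 Proof of Corollary 2.1.2

*Proof.* Let $\zeta=e^{\mathrm i\pi/4}$, and let $[v\cdot x]\in\{0,1\}$ be the parity of $v\cdot x$. Tracking the parity held by each wire shows that a CNOT+$T$ circuit multiplies $|x\rangle$ by $\zeta^{\sum_j[v_j\cdot x]}$, for some vectors $v_j$, and then applies a CNOT circuit. Over the integers,

$$[v\cdot x]\equiv\sum_iv_ix_i-2\sum_{i<i'}v_iv_{i'}x_ix_{i'}+4\sum_{i<i'<i''}v_iv_{i'}v_{i''}x_ix_{i'}x_{i''}\pmod 8.\tag{C.3}$$

The symmetric matrix $Q=\sum_jv_jv_j^\top$ over $\mathbb F_2$ is a sum of at most $2p$ matrices $u_tu_t^\top$. To see this, take a nonzero row $i$ and add $e_ie_i^\top$ if needed to make $Q_{ii}=1$. Then add $uu^\top$, where $u$ is the current $i$-th column. This clears row and column $i$ and keeps zero rows zero.

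By (C.3), there are integers $a_i$ and a polynomial $f$ of degree at most three with

$$\sum_j[v_j\cdot x]\equiv\sum_t[u_t\cdot x]+2\sum_ia_ix_i+4f(x)\pmod 8 .$$

The first term on the right costs at most $2p$ $T$ gates, and the second is a Clifford phase. For the remaining phase $(-1)^{f(x)}$, compute $f \bmod 2$ into clean ancillas with the circuit of Corollary 2.1.1, apply $Z$, and uncompute. Affine forms need only Clifford gates. Each multiplication is a Toffoli gate, which costs seven $T$ gates. □

## D Proofs in Section 3

Write $k=2s+1$ in Sections D.1–D.3. For a family $F$ of clauses and $U\subseteq\mathcal L$, let $F(U)=\{e\in F:e\subseteq U\}$.

### D.1 Proof of Theorem 3.1

*Proof.* **Step 1: Local Parity Checks.** Let $f_\ell(x)$ indicate that the literal $\ell$ is false. It is an affine function over $\mathbb F_2$. Put $r=\lceil\log_2(4p^2)\rceil$. Draw independent uniform bits $\rho_{\ell,t,e}$ for $e\in E$, $\ell\in e$ and $t\in[r]$. Define

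$$q_{\ell,t}(x)=\sum_{e\in E,\ e\ni\ell}\rho_{\ell,t,e}\prod_{\ell'\in e\setminus\{\ell\}}f_{\ell'}(x).$$

These polynomials have degree at most $2s$, and

$$f_\ell(x)\,q_{\ell,t}(x)=\sum_{e\in E(S(x)),\ e\ni\ell}\rho_{\ell,t,e}.\tag{D.1}$$

Let $\psi(x)=\prod_{\ell,t}\big(1+f_\ell(x)q_{\ell,t}(x)\big)$ over $\mathbb F_2$. If $\phi(x)=1$, all the sums in (D.1) are empty, so $\psi(x)=1$.

**Step 2: Correctness on All Inputs.** Call a nonempty set $U\subseteq\mathcal L$ *spanned* if it is the union of the clauses in $E(U)$. Call a spanned set *bad* if

$$\sum_{e\in E(U),\ e\ni\ell}\rho_{\ell,t,e}=0\qquad\text{for all }\ell\in U,\ t\in[r].$$

These $r|U|$ sums are nonempty and use disjoint sets of random bits. So a spanned set $U$ is bad with probability $2^{-r|U|}$. The probability that some set is bad is at most

$$\sum_{u\ge1}\binom{2p}{u}2^{-ru}=(1+2^{-r})^{2p}-1\le e^{1/(2p)}-1\le\frac1p .$$

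Suppose no set is bad, and let $\phi(x)=0$. Let $U$ be the union of the violated clauses. Since $U\subseteq S(x)$, we have $E(U)=E(S(x))$, and $U$ is spanned. Hence some check in (D.1) equals one, and $\psi(x)=0$. Therefore $\psi=\phi$ on all inputs.

**Step 3: The Hamiltonian.** The $2pr$ polynomials $q_{\ell,t}$ are computed by $2r$ applications of Corollary 2.1.1. Forming $\psi$ takes at most $4pr$ further gates. The total is $O(p^{s+\gamma}\log p)$.

Take $P$ and $o$ from Lemma 2.1, and set

$$H=2P+1-o .$$

This uses $O(p^{s+\gamma}\log^2p)$ auxiliary spins. For each $x$, the unique zero of $P$ has energy $1-\phi(x)$, and every other auxiliary state has energy at least two. Thus $H$ is faithful and has the stated ground states. Lemma 2.1 bounds its coefficients, and every step takes polynomial time. □

### D.2 Proof of Corollary 3.1.1

*Proof.* By Section D.1 or Corollary 2.1.1, each $\phi_j$ has a circuit with $O(p^{1+\gamma}\log p)$ gates. Take $P_j$ and $o_j$ from Lemma 2.1, on disjoint sets of auxiliary spins, and put

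$$H=\sum_j\big((|\theta_j|+1)P_j+\theta_jo_j\big).$$

Making $P_j$ positive costs at least $|\theta_j|+1$, while changing $o_j$ gains at most $|\theta_j|$. Every ground state therefore has $P_j=0$ and $o_j=\phi_j(x)$ for all $j$. □

### D.3 Proof of Theorem 3.2

We use two standard results.

- **Chernoff bound.** A binomial variable $Z$ with mean $\mu$ satisfies $\mathbb P(|Z-\mu|\ge a)\le2\exp(-a^2/(2\mu+a))$ for $a>0$.
- **Simulation by circuits [21].** A multitape Turing machine running in time $T$, at least its input length, can be simulated by a bounded-fan-in Boolean circuit of size $O(T\log T)$. Such a circuit is also a circuit with $O(T\log T)$ gates in the sense of Definition 2.2.

*Proof.* Expand the weights in binary. Ground-state energies add when the auxiliary spins are disjoint, so it suffices to treat a nonempty clause set $E$ with unit weights. Set

$$\eta=\frac{\varepsilon}{4k+3},\qquad\beta=\lceil C\eta^{-2}\log(2p)\rceil,\qquad J=\lceil\log_2(|E|+1)\rceil,$$

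where $C$ is a sufficiently large constant. Note that $J=O(\log p)$. For $U'\subseteq U$, write $F(U,U')=F(U)\setminus F(U')$.

**Step 1: Sampling.** Let $E_0=E$. For $1\le j\le J$, form $E_j$ by keeping each clause independently with probability $2^{-j}$. We claim that some outcome satisfies

$$\Big|\,2^j|E_j(U,U')|-|E(U,U')|\,\Big|\le\eta\,|E(U,U')|+\eta\beta\,2^j|U|\tag{D.2}$$

for all $j$ and all $U'\subseteq U\subseteq\mathcal L$.

The case $U=\emptyset$ is trivial. For $|U|=u\ge1$, apply the Chernoff bound with $\mu=2^{-j}|E(U,U')|$ and $a=\eta(\mu+\beta u)$. The failure probability is at most $2e^{-\eta^2\beta u/3}$. There are at most $(4p)^u$ pairs $(U,U')$ with $|U|=u$. The total failure probability is therefore at most

$$2J\sum_{u\ge1}\big(4p\,e^{-\eta^2\beta/3}\big)^u<1 .$$

Fix samples that satisfy (D.2).

**Step 2: Chains and Their Prices.** A *chain* for $x$ is a sequence

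$$S(x)=U_0\supseteq U_1\supseteq\dots\supseteq U_{J+1}=\emptyset .$$

Its *price* is

$$\pi=\sum_{j=0}^J2^j\,|E_j(U_j,U_{j+1})|+\eta\beta\sum_{j=1}^J2^j|U_j|.\tag{D.3}$$

The families $E(U_j,U_{j+1})$ partition the violated clauses. Level zero is exact, so (D.2) shows that every chain has

$$\pi\ge(1-\eta)\,c(x).\tag{D.4}$$

We now construct a cheap chain. For $1\le j\le J+1$, obtain $U_j$ from $U_{j-1}$ by repeatedly deleting a literal that lies in fewer than $2^j\beta$ clauses of $E$ contained in the current set. Since $2^{J+1}\beta>|E|$, we get $U_{J+1}=\emptyset$. Call this the *core chain*.

For $j\ge1$, each literal in $U_j$ lies in at least $2^j\beta$ violated clauses. Summing a geometric series for each literal gives $\beta\sum_{j\ge1}2^j|U_j|\le2k\,c(x)$. By (D.2), the core chain has

$$\pi\le\big(1+(4k+1)\eta\big)\,c(x).\tag{D.5}$$

**Step 3: Listing the Sampled Clauses.** A *table* has $5\beta$ slots for each literal $\ell$. Each slot is empty or holds a set of at most $k$ literals that contains $\ell$. We show that, for the core chain, each family $E_j(U_j,U_{j+1})$ fits in a table.

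Let $U\subseteq U_j$. Charge each clause of $E(U,U\cap U_{j+1})$ to its first literal deleted in passing from $U_j$ to $U_{j+1}$. Each literal is charged fewer than $2^{j+1}\beta$ times, so

$$|E(U,U\cap U_{j+1})|\le2^{j+1}\beta|U|.$$

By (D.2), $|E_j(U,U\cap U_{j+1})|\le5\beta|U|$. Thus any subfamily of $E_j(U_j,U_{j+1})$ with union $U$ has at most $5\beta|U|$ members. Hall's marriage theorem assigns the clauses to distinct admissible slots.

**Step 4: Verifying a Table.** Let $I=p^{O(1)}$ be the number of nonempty sets of at most $k$ literals. Give these sets distinct indices $\iota(e)\in\{0,\dots,I'-1\}$, where $I'=(2p+1)^k\ge I$, by reading the sorted list of literals in base $2p+1$. Draw independent uniform elements $\xi_\ell\in\mathbb F_{2^r}$. For a family $D$, define the fingerprints

$$h_\ell(D)=\sum_{e\in D,\ e\ni\ell}\xi_\ell^{\,\iota(e)}\qquad(\ell\in\mathcal L).$$

A table *represents* the family $F$ of sets that occur in it an odd number of times. We claim that, for some $r=O(\beta\log p)$ and some choice of the $\xi_\ell$,

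$$h_\ell(F)=h_\ell\big(E_j(U,U')\big)\ \text{ for all }\ell\quad\Longrightarrow\quad F=E_j(U,U')\tag{D.6}$$

for all $j$, all $U'\subseteq U$ and all tables.

Suppose the symmetric difference $D=F\,\triangle\,E_j(U,U')$ is nonempty. Let $W$ be the union of its members, and put $u=|W|$. The family $D$ is determined by $j$, $W$, $U\cap W$, $U'\cap W$ and $F(W)$. Every member of $F(W)$ occupies a slot of a literal in $W$, so $|F(W)|\le5\beta u$. Hence at most

$$(J+1)\big(6p\,(I+1)^{5\beta}\big)^u$$

families $D$ can arise with $|W|=u$.

Fix one of them. For each $\ell\in W$, the fingerprint $h_\ell(D)$ is a nonzero polynomial in $\xi_\ell$ of degree less than $I'$. By independence, all these fingerprints vanish with probability at most $(I'/2^r)^u$. For a suitable $r=O(\beta\log p)$, the union bound over all $u\ge1$ and all $D$ is less than one. Fingerprints are additive under symmetric difference, so (D.6) follows. Fix such $\xi_\ell$.

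**Step 5: The Hamiltonian.** A *certificate* consists of the indicator vectors of $U_1,\dots,U_J$ and one table for each level $0\le j\le J$. Each slot has a bit that says whether it is occupied. The verifier checks that the sets form a chain for $x$, that the tables are well formed, and that the $j$-th table has the fingerprints of $E_j(U_j,U_{j+1})$.

We count its gates. First,

$$h_\ell\big(E_j(U,U')\big)=h_\ell\big(E_j(U)\big)+h_\ell\big(E_j(U')\big).$$

Each of the $r$ bits of $h_\ell(E_j(U))$ is $\mathbb 1\{\ell\in U\}$ times a polynomial of degree at most $2s$ in the indicator vector of $U$. Corollary 2.1.1, applied with $2p$ variables, computes all these fingerprints with $O(Jr\,p^{s+\gamma})$ gates.

To compute the fingerprints of a table, make one copy of each entry for each of its literals. Merge-sort the copies by literal, and scan them together with the list of the $\xi_\ell$. Given the $\xi_\ell$ and a polynomial defining the field, this and the remaining checks take time $p\,(\varepsilon^{-1}\log(2p))^{O(1)}$ on a multitape machine. By [21], with those fixed data hardwired, they need that order of gates.

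Apply Lemma 2.1 to the verifier, and treat the certificate bits as auxiliary spins. Let $\tilde\pi$ be the expression (D.3), with each $|E_j(U_j,U_{j+1})|$ replaced by the number of occupied slots in the $j$-th table. It is a nonnegative linear function of the certificate bits. Define

$$H=\frac{\tilde\pi}{1-\eta}+|E|\,(P+1-o).$$

The number of auxiliary spins is $p^{s+\gamma}(\varepsilon^{-1}\log(2p))^{O(1)}$.

If $P>0$ or $o=0$, then $H\ge|E|\ge c(x)$. Otherwise the verifier accepts. Then (D.6) gives $\tilde\pi\ge\pi$, and (D.4) gives $H\ge c(x)$.

Conversely, the core chain with the tables from Step 3 is accepted and has $\tilde\pi=\pi$. By (D.5) and the choice of $\eta$,

$$g_H(x)\le\frac{1+(4k+1)\eta}{1-\eta}\,c(x)\le(1+\varepsilon)\,c(x).\qquad\square$$

### D.4 Proof of Theorem 3.3

*Proof.* Let $\mathcal K$ be the family of $k$-subsets of $[p]$, and put $M=\binom pk$. For $\mathcal Y\subseteq\mathcal K$, define

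$$\phi_{\mathcal Y}=\bigwedge_{e\in\mathcal K\setminus\mathcal Y}\ \bigvee_{i\in e}\neg x_i .$$

For $e\in\mathcal K$, the indicator vector $\mathbf 1_e$ satisfies $\phi_{\mathcal Y}$ exactly when $e\in\mathcal Y$.

Suppose each $\phi_{\mathcal Y}$ has a Hamiltonian $H_{\mathcal Y}$ as in the theorem, with at most $N$ auxiliary spins. Add unused spins so that each has exactly $N$. Subtract a small positive constant from $H_{\mathcal Y}$, so that $g_{H_{\mathcal Y}}(\mathbf 1_e)$ is negative for $e\in\mathcal Y$ and positive for $e\notin\mathcal Y$.

**Step 1: Moment Vectors.** For each $e\in\mathcal Y$, choose a minimizing configuration $\sigma_{\mathcal Y,e}\in\{0,1\}^{p+N}$ that extends $\mathbf 1_e$. Let $\mu_{\mathcal Y}$ list, for each multilinear monomial of degree at most two (including the constant), the sum of its values at these configurations. This vector has at most $(p+N+1)^2$ entries, each in $\{0,\dots,M\}$.

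**Step 2: The Moments Determine the Formula.** Suppose $\mu_{\mathcal Y}=\mu_{\mathcal Y'}$, and write $g(e)=g_{H_{\mathcal Y}}(\mathbf 1_e)$. Since $H_{\mathcal Y}$ has degree at most two,

$$\sum_{e\in\mathcal Y}g(e)=\sum_{e\in\mathcal Y}H_{\mathcal Y}(\sigma_{\mathcal Y,e})=\sum_{e\in\mathcal Y'}H_{\mathcal Y}(\sigma_{\mathcal Y',e})\ge\sum_{e\in\mathcal Y'}g(e).$$

The function $g$ is negative on $\mathcal Y$ and positive elsewhere. So $\mathcal Y$ is the unique subfamily that minimizes the sum of $g$, and $\mathcal Y'=\mathcal Y$.

It follows that $2^M\le(M+1)^{(p+N+1)^2}$, that is,

$$N\ge\sqrt{M/\log_2(M+1)}-p-1 .$$

For fixed $k\ge3$, the right side is $\Omega(p^{k/2}/\sqrt{\log p})$. □
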